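\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Eq}{\operatorname{Eq}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Accelerated Goldstein Stationarity for Asynchronous Proximal\\
Coordinate Descent with Nonconvex Nonsmooth Regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum is often added to asynchronous proximal coordinate descent. For a nonconvex loss and a general nonconvex regularizer, however, its guarantees have remained at the order $\eps^{-2}$ of the plain method. We prove a faster rate for Goldstein stationarity. Our methods extrapolate each proximal step until the proximal model returns to its starting value. Let the loss have an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Let the regularizer be a sum of locally absolutely continuous univariate functions that are bounded below, let $\Delta$ bound the initial gap, and let $\eps/L\le r\le\min\{L/M,\Delta/\eps\}$. In dimension $m$, with cyclic updates and reads delayed by at most $m$ iterations, we find an $(r,\eps)$-stationary point in $O(\Delta\sqrt L\,r^{-1/2}\eps^{-3/2})$ sweeps. This is $O(\eps^{-7/4})$ for $r=\sqrt{\eps/M}$. The bound involves no Lipschitz or weak convexity constant of the regularizer, and its order is optimal for zero-respecting methods. If outdated results are dropped, the delays may be arbitrary, and a randomized variant attains the order $r^{-1/3}\eps^{-5/3}$ with no assumption on the Hessian. For bipartite couplings, a method without any stored velocity attains the optimal order, up to a staleness term that we show to be sharp.
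\end{abstract}

\section{Introduction}
Many estimators in machine learning are defined by a composite problem
\begin{equation}\label{problem}
\min_{x\in\R^m}F(x)=f(x)+g(x),\qquad g(x)=\sum_{j=1}^m g_j(x_j).
\end{equation}
The loss $f$ is smooth, the penalties $g_j$ are nonsmooth, and none of them need be convex. A sigmoid loss with a capped $\ell_1$ penalty is an example. The penalties are handled through
\[
\Prox_{\eta g_j}(y)=\operatorname*{argmin}_{u\in\R}\ g_j(u)+\frac{(u-y)^2}{2\eta}.
\]
When $m$ is large, several workers update single coordinates at the same time, and each reads values that may be outdated.

For this setting Kazemi and Wang \cite{KW} proposed the method AAPCD. It takes a proximal coordinate step, extrapolates along that step with a weight that depends on the delay, and compares function values. They observe faster convergence in experiments. Their general bound on the stationarity residual nevertheless has the exponent $k^{-1/2}$ of unaccelerated methods. We ask whether such a step can provably accelerate \eqref{problem} when $g$ is neither smooth nor weakly convex and the reads are stale.

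The regularizer is the first obstacle. If a proximal step $s$ uses the subgradient $\zeta$, then for nonconvex $g_j$ we only know that
\[
g_j(y+s)-g_j(y)\le \zeta s+s^2/(2\eta).
\]
The last term is as large as the kinetic energy of a momentum method. Existing analyses therefore keep the momentum away from $1$ or fall back on a plain step. We retain the extrapolation of \cite{KW} and use function values differently: we extrapolate until the proximal model is back at its starting level. The inequality then becomes an identity with no extra term, in which $\zeta$ is an average of subgradients. We call the resulting methods \emph{equalized proximal coordinate descent} (EPCD).

\subsection{Contributions}
We seek points at which subgradients taken within distance $r$ average to a vector of norm at most $\eps$. Some such relaxation is needed, because exact $\eps$-stationarity costs zero-respecting methods $\Omega(L\Delta/\eps^2)$ sweeps on our problem class (Remark~\ref{rem:exact}).

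Throughout, the $g_j$ are locally absolutely continuous and bounded below, $\nabla f$ is Lipschitz, and $r$ lies in the range \eqref{range}. Except in Theorem~\ref{thm:random}, $\nabla^2f$ is also Lipschitz.
\begin{itemize}
\item With cyclic updates and delays of at most one sweep, EPCD needs $O(\Delta\sqrt L\,r^{-1/2}\eps^{-3/2})$ sweeps and drops no update (Theorem~\ref{thm:bounded}). This improves on $L\Delta/\eps^2$ by the factor $\sqrt{Lr/\eps}$. A variant that never forms a consistent snapshot still has order $r^{-1/3}\eps^{-5/3}$.
\item If outdated results are dropped, the first bound holds for arbitrary delays, and $P$ workers complete a sweep in $m+O(P\log(2P))$ iterations (Theorem~\ref{thm:unbounded}). Without a Lipschitz Hessian, a randomized variant has order $r^{-1/3}\eps^{-5/3}$ (Theorem~\ref{thm:random}).
\item If the coupling is bipartite, the one-coordinate extrapolation of \cite{KW}, once equalized, attains the first bound by itself. Stale reads of weight $p$ add $O(p\Delta/\eps^2)$ sweeps (Theorem~\ref{thm:memoryless}).
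\item After the range of $r$ is narrowed by constant factors, the first bound is optimal for zero-respecting methods (Theorem~\ref{thm:lower}). The memoryless method needs both the staleness term and a restriction on the coupling (Theorem~\ref{thm:limits}).
\end{itemize}
To our knowledge these are the first accelerated bounds for \eqref{problem} with general nonconvex nonsmooth penalties, even without delays.

\section{Related Works}
\textbf{Proximal and Nonconvex Acceleration:} Momentum methods for nonconvex $g$ are analyzed in \cite{LL15,BCL,Ochs}, with no improvement of the global order $\eps^{-2}$. Faster rates are known for weakly convex problems \cite{CDHS18,KMM}. The order $\eps^{-7/4}$ is known when the whole objective has a Lipschitz Hessian \cite{CDHS18,LL22}. The capped $\ell_1$ penalty falls in neither class.

Our stationarity notion is due to Goldstein \cite{Gold}. For $G$-Lipschitz objectives it can be reached with $O(G^2\Delta r^{-1}\eps^{-3})$ randomized queries \cite{Zhang,CMO}. The closest earlier work is that of Cutkosky, Mehta and Orabona \cite{CMO}. For smooth objectives without delays, they obtained both of our pairs of exponents, up to a logarithm. We borrow their averaging over segments and their random evaluation point. The midpoint prediction with a later correction appears, for smooth problems, in \cite{PJM}. Averaging along a heavy-ball trajectory is used in \cite{OMT}. What we add is that these exponents survive a nonconvex nonsmooth $g$ and stale reads.

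\textbf{Discrete Gradients and Over-Relaxation:} Replacing a derivative by a secant slope is the discrete gradient of Itoh and Abe \cite{IA}. Riis et al.\ \cite{Riis} proved asymptotic Clarke stationarity for such methods on nonsmooth problems. The word equalization is taken from \cite{FI}. On quadratics the Itoh--Abe method is successive over-relaxation \cite{MSZ}, whose acceleration on bipartite linear systems is classical \cite{Young}; see also \cite{PY}.

\textbf{Asynchronous Coordinate Descent:} Nonconvex problems are treated in \cite{Davis,SHY,KW,Wu}, all with unaccelerated global rates. Acceleration under delay is proved for convex problems in \cite{FHL,HFY,DREAM}, and \cite{FHL,DREAM} match the extrapolation to the delay. Predicting delayed gradients and correcting them later is a device from online learning \cite{Flas}. Dropping outdated results is used in \cite{TR}. Our count of wasted work is a load-balancing argument of the kind found in \cite{KS}.

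\section{Preliminaries and Assumptions}
We first describe the scalar step. Let $y\in\R$ and $\gamma>0$. Let $\ell:\R\to\R$ satisfy $\ell(0)=0$ and have an $L_0$-Lipschitz derivative, with $L_0=0$ if $\ell$ is linear. Put
\[
\psi(s)=g_j(y+s)-g_j(y)+\ell(s)+\gamma s^2,\qquad \eta=1/(L_0+2\gamma).
\]
Take a proximal step $s_0\in\Prox_{\eta g_j}(y-\eta\ell'(0))-y$. The \emph{equalized step} is
\begin{equation}\label{eqstep}
\Eq_j(y;\ell,\gamma)=(1+\beta)s_0,\qquad\text{where $\beta\ge0$ solves }\psi((1+\beta)s_0)=0 .
\end{equation}
Both operations are assumed exact, and ties are broken by a fixed measurable rule. If $\ell$ is linear and $g_j$ is piecewise quadratic, \eqref{eqstep} is a quadratic equation on each piece.

EPCD is given in Algorithm~\ref{alg:main}. We write $x_j^t$ for coordinate $j$ after $t$ updates and $w^t=x^{t+1}-x^t$, with $x^t=x^0$ for $t<0$. An \emph{iteration} updates one coordinate, and a \emph{sweep} updates each coordinate once. Each coordinate has a record that is read atomically, but different records may be seen at different ages. A worker sees the current record of the coordinate it updates.

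The algorithm has two variants. In the \emph{plain} variant a record holds a counter, the position and the last step. In the \emph{corrected} variant it holds a counter, the last $\sigma+3$ positions and the last $\sigma+1$ values $h_j^t$. Here $\sigma$ bounds the delay in sweeps.

\begin{algorithm}[h]
\caption{Equalized Proximal Coordinate Descent (EPCD)}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0$, mass $\kappa$, damping $\delta$, lag bound $\sigma$
\For{$t=0,1,\dots$ and $j=1,\dots,m$}
\State For each $i$, read $x_i^{t-d_i}$ and $\hat w_i=w_i^{t-d_i-1}$, with some lag $d_i\in\{-1,\dots,\sigma\}$
\State $\hat y_i=x_i^{t-d_i}+(d_i+\frac12)\hat w_i$ for each $i$ \Comment{delay-aware momentum}
\State $h_j^t=\nabla_jf(\hat y)$, \quad $c=h_j^t-\kappa w_j^{t-1}$, \quad $\delta_j^t=\delta+M\norm{\hat w}/12$
\If{the variant is corrected and $t'=t-\sigma-1\ge0$}
\State $c\gets c+\nabla_jf(x^{t'}+\frac12w^{t'})-h_j^{t'}$
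\EndIf
\State $x_j^{t+1}=x_j^t+\Eq_j(x_j^t;\ s\mapsto cs,\ \kappa+\delta_j^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\partial$ for the Fr\'echet subdifferential, so that $\partial F(x)=\nabla f(x)+\prod_j\partial g_j(x_j)$. For locally Lipschitz functions it is contained in the Clarke subdifferential. The following is the centered form \cite{CMO} of Goldstein stationarity.

\begin{definition}
A point $x$ is \emph{$(r,\eps)$-stationary} if there is an integrable random pair $(Y,Z)$ such that $Z\in\partial F(Y)$ and $\norm{Y-x}\le r$ almost surely, $\E Y=x$, and $\norm{\E Z}\le\eps$.
\end{definition}

\begin{assumption}\label{as:g}
Each $g_j:\R\to\R$ is locally absolutely continuous and bounded below. The gradient $\nabla f$ is $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{as:f}
The Hessian $\nabla^2f$ exists and is $M$-Lipschitz in the operator norm.
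\end{assumption}

Assumption~\ref{as:g} admits the $\ell_1$, capped $\ell_1$, MCP, SCAD, log-sum and $\ell_q$ $(0<q<1)$ penalties. It excludes the $\ell_0$ penalty and indicator functions, which \cite{KW} allows. We consider accuracies in the range
\begin{equation}\label{range}
\eps/L\le r\le\min\{L/M,\ \Delta/\eps\}.
\end{equation}

\begin{remark}\label{rem:meaning}
Let $x$ be $(r,\eps)$-stationary. Assumption~\ref{as:f} and $\E Y=x$ give $\norm{\E\nabla f(Y)-\nabla f(x)}\le Mr^2/2$. Hence $\zeta=\E[Z-\nabla f(Y)]$ satisfies
\[
\norm{\nabla f(x)+\zeta}\le\eps+Mr^2/2,\qquad \zeta_j\in\operatorname{conv}\partial g_j([x_j-r,x_j+r]).
\]
For $M>0$ and small $\eps$, the choice $r=\sqrt{\eps/M}$ satisfies \eqref{range} and makes the bound $3\eps/2$. For a piecewise linear penalty, $\zeta_j$ is the exact slope at every coordinate farther than $r$ from a kink. If the $g_j$ have $M$-Lipschitz second derivatives, the same argument gives $\norm{\nabla F(x)}\le2\eps$.
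\end{remark}

Each upper bound below specifies a mass $\kappa\ge L$. The other quantities are always
\begin{equation}\label{params}
\delta=\sqrt{\kappa\eps/r},\qquad T=\lceil\kappa/\delta\rceil,\qquad
\cN(\kappa)=\frac{\delta\Delta}{\eps^2}=\frac{\Delta\sqrt\kappa}{r^{1/2}\eps^{3/2}} .
\end{equation}
By \eqref{range}, $\delta\le\kappa$ and $T\le2\kappa/\delta\le2\cN(\kappa)$. The outputs of Algorithm~\ref{alg:main} are the averages
\[
\bar x^a=\frac1T\sum_{t=a}^{a+T-1}\frac{x^t+x^{t+1}}2,\qquad a=0,1,\dots
\]
The \emph{cost} of a run is the number of indices $a$ for which $\bar x^a$ is not $(r,\eps)$-stationary. If the cost is at most $n$, then $4n+T$ sweeps produce $4n$ outputs, at least three quarters of which are stationary. We write $C$ for an absolute constant. The proofs give $C=14000$, which we have not tried to optimize.

All upper bounds rest on the next two lemmas.

\begin{lemma}\label{lem:step}
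Let Assumption~\ref{as:g} hold and let $\psi(s)\to\infty$ as $|s|\to\infty$. Then $s=\Eq_j(y;\ell,\gamma)$ exists. There is an integrable $\zeta:[0,1]\to\R$, with $\zeta(\theta)\in\partial g_j(y+\theta s)$ for almost every $\theta$, such that
\[
g_j(y+s)-g_j(y)=s\int_0^1\zeta(\theta)\,d\theta,\qquad
\int_0^1\big[\zeta(\theta)+\ell'(\theta s)\big]\,d\theta=-\gamma s .
\]
\end{lemma}

\begin{lemma}\label{lem:window}
Let $\kappa\ge L$ and $r\ge\eps/L$. For $n\ge0$, let $Y_n:[0,1]\to\R^m$ be affine and let $Z_n$ be integrable, with $Z_n(\theta)\in\partial F(Y_n(\theta))$ almost everywhere. Suppose that numbers $q_n\ge0$ satisfy, for all $a<b$,
\begin{enumerate}
\item[(i)] $\sum_{n\ge0}q_n\le6\Delta/\delta$;
\item[(ii)] the union of the segments $Y_a,\dots,Y_{b-1}$ has diameter at most $\sum_{n=a}^b\sqrt{q_n}$;
\item[(iii)] $\displaystyle\Big\|\sum_{n=a}^{b-1}\int_0^1Z_n\Big\|\le6\Big[\kappa(\sqrt{q_a}+\sqrt{q_b})+\sum_{n=a}^b\Big(\delta\sqrt{q_n}+\frac\kappa rq_n\Big)\Big]$.
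\end{enumerate}
Then all but at most $24^3\cN(\kappa)$ of the points $\frac1T\sum_{n=a}^{a+T-1}Y_n(\frac12)$, $a\ge0$, are $(r,\eps)$-stationary.
\end{lemma}

\section{EPCD with Bounded Delays}
In this section the coordinates are written in cyclic order, and iteration $k$ sees every write made before iteration $k-\tau$. The newest record seen then has a lag in $\{-1,\dots,\sigma\}$, where $\sigma=\lceil\tau/m\rceil$. Within this bound the delays may be adversarial and may depend on the coordinates.

Let $L_{ij}=\sup_x|\partial_i\partial_jf(x)|$. For arbitrary lags, put $\Lambda=\max\{L,\norm{(L_{ij})}\}$, with the operator norm. If every lag equals $\sigma$, put $\Lambda=L$. The corrected variant can always arrange the latter, since it stores past positions. Let $H=\Lambda(\sigma+1)^2$ and
\begin{equation}\label{mass}
\kappa=8(\sigma+1)H\quad\text{(corrected)},\qquad \kappa=4H^{4/3}(r/\eps)^{1/3}\quad\text{(plain)}.
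\end{equation}

The weight $d_i+\frac12$ predicts the midpoint of the coming step exactly when the velocity is constant. The error of a stale read is therefore governed by changes of velocity, which the next lemma controls.

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{as:g}--\ref{as:f} and \eqref{range}--\eqref{mass}, both variants satisfy
\[
\frac\delta2\sum_{t\ge0}\norm{w^t}^2+\frac\kappa{10}\sum_{t\ge0}\norm{w^t-w^{t-1}}^2\le\Delta .
\]
\end{lemma}

\begin{theorem}\label{thm:bounded}
Let Assumptions~\ref{as:g}--\ref{as:f} and \eqref{range} hold. Run Algorithm~\ref{alg:main} in cyclic order, with delays at most $\tau$ and parameters \eqref{params}--\eqref{mass}. Then the cost is at most $C\cN(\kappa)$. That is, it is
\begin{enumerate}
\item $O\big((\sigma+1)^{3/2}\Delta\,\Lambda^{1/2}\,r^{-1/2}\eps^{-3/2}\big)$ for the corrected variant;
\item $O\big((\sigma+1)^{4/3}\Delta\,\Lambda^{2/3}\,r^{-1/3}\eps^{-5/3}\big)$ for the plain variant.
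\end{enumerate}
\end{theorem}

\begin{remark}
Delays $\tau\le m$ affect these bounds only through constants and $\Lambda$. For $r=\sqrt{\eps/M}$ the orders are $\eps^{-7/4}$ and $\eps^{-11/6}$. An iteration evaluates two partial derivatives in the corrected variant and one in the plain variant.
\end{remark}

\begin{remark}
The relaxed criterion does not by itself give a faster rate. Take $m=1$, $f=0$, $g(x)=-2\eps\min\{x,\Delta/(2\eps)\}$, $x^0=0$ and $r\le\Delta/(4\eps)$. Under the parameter conditions of \cite[Theorem 1]{KW} with $\tau\ge1$, an iteration of AAPCD moves by at most $2\eps/L$. It thus needs at least $L\Delta/(8\eps^2)$ iterations to reach an $(r,\eps)$-stationary point.
\end{remark}

\section{EPCD with Unbounded Delays}
We now allow any order of coordinates and any delays. We run the corrected variant with $\sigma=0$ and all lags $0$, under the following rule. An iteration is \emph{accepted} if it has seen all writes of the earlier sweeps and its coordinate has not yet been updated in the current sweep. Otherwise it is dropped.

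In the terms of \cite{KW}, the delay threshold is the age of the current sweep, and the momentum beyond the threshold is $-1$. The rule synchronizes the sweeps without making any worker wait.

\begin{theorem}\label{thm:unbounded}
Let Assumptions~\ref{as:g}--\ref{as:f} and \eqref{range} hold, and let $\kappa=8L$. For every schedule, the cost under this rule is $O(\Delta\sqrt L\,r^{-1/2}\eps^{-3/2})$. Sweeps have the following lengths.
\begin{enumerate}
\item If each coordinate occurs in every $K$ consecutive iterations and the delays are at most $\tau$, a sweep takes at most $K+\tau$ iterations. Neither number has to be known.
\item Let $P$ workers run at arbitrary speeds. Among the coordinates not yet updated in the current sweep, let each free worker take one with the fewest assignments in this sweep. Then a sweep takes at most $m+P(2+\ln P)$ iterations, dropped ones included.
\end{enumerate}
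\end{theorem}

For $P\ln P=O(m)$ the total work is therefore within a constant factor of the sequential work, whatever the delays.

The Hessian assumption can be removed at the price of a weaker exponent. In the \emph{randomized} variant we set $\delta_j^t=\delta$, and in the correction we replace $x^{t'}+\frac12w^{t'}$ by $x^{t'}+\theta_{t'}w^{t'}$. The $\theta_t$ are independent, uniform on $[0,1]$, and shared by all coordinates.

\begin{theorem}\label{thm:random}
Let only Assumption~\ref{as:g} hold, let $\eps/L\le r\le\Delta/\eps$, and let $\kappa=4L^{4/3}(r/\eps)^{1/3}$. Under the same rule, the expected cost of the randomized variant is $O(\Delta L^{2/3}r^{-1/3}\eps^{-5/3})$. The sweep lengths are as in Theorem~\ref{thm:unbounded}.
\end{theorem}

\section{Memoryless EPCD}
AAPCD stores no velocity, and its only momentum is the extrapolation along the current proximal step. Algorithm~\ref{alg:free} keeps this structure and chooses the extrapolation weight by equalization. Without delays it is an Itoh--Abe method, and $F$ never increases along it.

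\begin{algorithm}[h]
\caption{Memoryless EPCD}\label{alg:free}
\begin{algorithmic}[1]
\State \textbf{Input:} $y^0=x^0$, damping $\delta$, stepsize $\eta=1/(L+2\delta)$
\For{$k=0,1,\dots$, with $j=j_k=1+(k\bmod m)$}
\State Read $\hat y^k$ and take $u\in\Prox_{\eta g_j}(y_j^k-\eta\nabla_jf(\hat y^k))$
\State Choose $\beta_k\ge0$ so that $s_k=(1+\beta_k)(u-y_j^k)$ satisfies $F(\hat y^k+s_ke_j)=F(\hat y^k)-\delta s_k^2$
\State $y^{k+1}=y^k+s_ke_j$
\EndFor
\end{algorithmic}
\end{algorithm}

Here $e_j$ is a unit vector and $\hat y^k=y^k-\sum_{l\in I(k)}s_le_{j_l}$. The set $I(k)$ consists of the earlier iterations, on coordinates other than $j_k$, that the read has missed. We define the \emph{stale weight}
\[
p=\max\Big\{\sup_k\sum_{l\in I(k)}L_{j_kj_l},\ \ \sup_l\sum_{k:\,l\in I(k)}L_{j_kj_l}\Big\}.
\]
Delays of at most $\tau$ give $p\le\tau\max_{i\ne j}L_{ij}$. Any upper bound on $p$ may be used in its place.

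\begin{assumption}\label{as:bip}
The coordinates form two groups $\{1,\dots,m_1\}$ and $\{m_1+1,\dots,m\}$, and $L_{ij}=0$ for distinct $i,j$ in the same group.
\end{assumption}

After renumbering, this covers nearest-neighbour energies on grids and trees. Let $z^n$ be the iterate after $n$ passes over a group, so that a sweep consists of two passes. The outputs, and hence the cost, are now defined by $\bar x^a=\frac1T\sum_{n=a}^{a+T-1}\frac12(z^n+z^{n+2})$.

\begin{theorem}\label{thm:memoryless}
Let Assumptions~\ref{as:g}--\ref{as:bip} and \eqref{range} hold. Let $p<\infty$ and $\kappa=\max\{L,4p^2r/\eps\}$. Then the cost of Algorithm~\ref{alg:free} is at most
\[
C\max\Big\{\frac{\Delta\sqrt L}{r^{1/2}\eps^{3/2}},\ \frac{2p\Delta}{\eps^2}\Big\}.
\]
\end{theorem}

\section{Lower Bounds}
Consider a method started at $0$ whose iteration $k$ evaluates the partial derivative $\nabla_{j_k}f$, possibly several times. Coordinate $j$ becomes \emph{active} when a nonzero value of $\nabla_jf$ is computed. Following \cite{CDHS21}, we call the method \emph{zero-respecting} if each query is supported on coordinates that the iteration sees to be active, and each output is supported on active coordinates.

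\begin{theorem}\label{thm:lower}
Let $16\eps/L\le r\le2^{-15}\Delta/\eps$. There is an instance satisfying Assumptions~\ref{as:g}--\ref{as:f}, with quadratic $f$ and dimension $m=\Theta(\cN(L))$, that has the following property. For all $K\ge m$ and $\tau\ge0$, there is a schedule as in Theorem~\ref{thm:unbounded}(1) on which every zero-respecting method needs
\[
\Omega\big((K+\tau)\,\Delta\sqrt L\,r^{-1/2}\eps^{-3/2}\big)
\]
iterations to output an $(r,\eps)$-stationary point.
\end{theorem}

\begin{remark}\label{rem:exact}
On this instance $\Prox_{\eta g_j}(0)=\{0\}$ for $\eta\le1/L$, so AAPCD and Algorithm~\ref{alg:main} are zero-respecting. The bound matches Theorem~\ref{thm:unbounded}(1) in all of $K,\tau,\Delta,L,r,\eps$. A point with a subgradient of norm at most $\eps$ is $(r,\eps)$-stationary for every $r$. Taking $r=16\eps/L$ thus shows that exact $\eps$-stationarity needs $\Omega((K+\tau)L\Delta/\eps^2)$ iterations for small $\eps$.
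\end{remark}

\begin{theorem}\label{thm:limits}
Let $r\le\Delta/(8\eps)$ and let $\delta>0$ be arbitrary. There are instances satisfying Assumptions~\ref{as:g}--\ref{as:f}, with quadratic $f$, on which no convex combination of the iterates from the first $t$ sweeps of Algorithm~\ref{alg:free} is $(r,\eps)$-stationary, in each of these cases:
\begin{enumerate}
\item Assumption~\ref{as:bip} holds, the stale weight is a given $p\in(0,L/2]$, and $t<p\Delta/(8\eps^2)$;
\item there are three mutually coupled coordinates, no read is stale, and $t<L\Delta/(96\eps^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorems~\ref{thm:memoryless} and~\ref{thm:limits}, the memoryless method keeps the optimal worst-case order on bipartite problems up to a stale weight of order $\sqrt{L\eps/r}$, and no further. Algorithm~\ref{alg:main} has no such threshold.
\end{remark}

\section{Conclusion}
Equalizing the proximal step allows momentum to accelerate asynchronous coordinate descent toward Goldstein stationarity, for penalties that are only absolutely continuous and bounded below. When the loss has a Lipschitz gradient and Hessian, the resulting order is optimal among zero-respecting methods. We have not determined whether the exponents of the plain and randomized variants can be improved. Discontinuous penalties, inexact scalar solves and lower bounds for unrestricted methods also remain to be studied.

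\newpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}

\subsection*{Proof of Lemma~\ref{lem:step}}
\begin{proof}
The proximal point exists because $g_j$ is continuous and bounded below. If $s_0=0$, then $s=0$, and optimality gives $-\ell'(0)\in\partial g_j(y)$. In this case take $\zeta\equiv-\ell'(0)$.

Let $s_0\ne0$. Comparing the proximal objective at $s_0$ and at $0$ gives
\[
g_j(y+s_0)-g_j(y)+\ell'(0)s_0+(L_0/2+\gamma)s_0^2\le0 .
\]
Since $\ell(s_0)\le\ell'(0)s_0+L_0s_0^2/2$, we get $\psi(s_0)\le0$. As $\psi$ is continuous and coercive, it has a root $s=(1+\beta)s_0$ with $\beta\ge0$.

Put $\zeta(\theta)=g_j'(y+\theta s)$. This derivative exists almost everywhere and is then a Fr\'echet subgradient. The first identity follows from absolute continuity. The second is the equation $\psi(s)/s=0$.
\end{proof}

In Algorithm~\ref{alg:main}, $\psi$ is coercive because $g_j$ is bounded below. In Algorithm~\ref{alg:free}, where $\ell(s)=f(\hat y^k+se_j)-f(\hat y^k)$, it is coercive because $F$ is bounded below.

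\subsection*{Proof of Lemma~\ref{lem:window}}
\begin{proof}
Let $Q_a=q_a+q_{a+T}+\frac1T\sum_{n=a}^{a+T}q_n$ and $s=\eps/(24\delta)$. By (i),
\begin{equation}\label{sumQ}
\sum_{a\ge0}Q_a\le4\sum_{n\ge0}q_n\le24\Delta/\delta .
\end{equation}
Hence $Q_a>s^2$ for at most $24\Delta/(\delta s^2)=24^3\cN(\kappa)$ indices $a$.

Fix any other $a$. Let $(Y,Z)=(Y_n(\theta),Z_n(\theta))$, where $n$ is uniform on $\{a,\dots,a+T-1\}$ and $\theta$ is independent and uniform on $[0,1]$. Then $\E Y$ is the point in the statement.

By Cauchy--Schwarz, $\sum_{n=a}^{a+T}\sqrt{q_n}\le\sqrt2\,Ts$. So (ii) gives
\[
\norm{Y-\E Y}\le\sqrt2\,Ts\le\frac{2\sqrt2\,\kappa\eps}{24\,\delta^2}\le r .
\]
Since $\kappa/T\le\delta$ and $\kappa/r=\delta^2/\eps$, (iii) gives
\begin{equation}\label{slack}
\norm{\E Z}\le6\big(2\sqrt2\,\delta s+\delta^2s^2/\eps\big)\le\tfrac45\eps .
\end{equation}
Thus $\E Y$ is $(r,\eps)$-stationary.
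\end{proof}

\subsection*{Proof of Lemma~\ref{lem:energy}}
\begin{proof}
Put $a^t=w^t-w^{t-1}$, $D_t=\operatorname{diag}(\delta_j^t)$, and
\begin{gather*}
A_t=\sum_{l=0}^\sigma\norm{a^{t-l}},\qquad G^t=\nabla f(x^t+\tfrac12w^t),\qquad R^t=\int_0^1\nabla f(x^t+\theta w^t)\,d\theta-G^t,\\
\xi^t=G^t-h^t,\qquad E^t=\sum_{l=0}^\sigma\xi^{t-l},
\end{gather*}
with $\xi^t=0$ for $t<0$. In the corrected variant $\kappa\ge8H$. In the plain variant $\kappa\delta=8H^2$, and $\kappa\ge4H$ because $r/\eps\ge1/L\ge1/H$.

\emph{The basic identity.} Let $\zeta^t(\theta)\in\R^m$ collect the functions of Lemma~\ref{lem:step} for sweep $t$. Set
\[
Y_t(\theta)=x^t+\theta w^t,\qquad Z_t(\theta)=\nabla f(Y_t(\theta))+\zeta^t(\theta).
\]
Then $Z_t\in\partial F(Y_t)$ almost everywhere. Lemma~\ref{lem:step} gives $\int_0^1\zeta_j^t=-c-(\kappa+\delta_j^t)w_j^t$. Substituting the value of $c$, we obtain
\begin{equation}\label{identity}
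\int_0^1Z_t=-\kappa a^t-D_tw^t+R^t+\rho^t,\qquad F(x^{t+1})-F(x^t)=\Big\langle\int_0^1Z_t,\ w^t\Big\rangle .
\end{equation}
Here $\rho^t=\xi^t$ in the plain variant, and $\rho^t=\xi^t-\xi^{t-\sigma-1}=E^t-E^{t-1}$ in the corrected one.

\emph{The delay error.} A read in sweep $t$ with lag $d_i$ satisfies
\[
x_i^t+\tfrac12w_i^t-\hat y_i=\sum_{l=0}^{d_i}(l+\tfrac12)a_i^{t-l},\qquad w_i^t-\hat w_i=\sum_{l=0}^{d_i}a_i^{t-l},
\]
where the sums are empty for $d_i=-1$. Thus $\norm{w^t-\hat w}\le A_t$ and
\[
|\xi_j^t|\le(\sigma+1)\sum_iL_{ji}\sum_{l=0}^\sigma|a_i^{t-l}| .
\]
This gives $\norm{\xi^t}\le\Lambda(\sigma+1)A_t$. If every lag equals $\sigma$, then $\hat y$ does not depend on $j$, and the same bound holds with $\Lambda=L$ by Lipschitz continuity of $\nabla f$.

Fix $n$ and let all sums below run over $0\le t\le n$. Write $\mathcal A=\sum\norm{a^t}^2$ and $\mathcal W=\sum\norm{w^t}^2$. Cauchy--Schwarz yields
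\begin{equation}\label{sums}
\sum A_t^2\le(\sigma+1)^2\mathcal A,\qquad\sum\norm{\xi^t}^2\le H^2\mathcal A,\qquad\sum\norm{E^t}^2\le(\sigma+1)^2H^2\mathcal A .
\end{equation}

\emph{The quadrature error.} Expanding about the midpoint gives
\[
\norm{R^t}\le\min\{M\norm{w^t}^2/24,\ L\norm{w^t}/4\}.
\]
If $\norm{w^t}\ge2A_t$, every read in sweep $t$ has $\norm{\hat w}\ge\norm{w^t}/2$, so $\delta_j^t-\delta\ge M\norm{w^t}/24$ for all $j$. Otherwise $\ip{R^t}{w^t}\le LA_t^2$. In both cases
\begin{equation}\label{quad}
\ip{R^t-D_tw^t}{w^t}\le-\delta\norm{w^t}^2+LA_t^2 .
\end{equation}

\emph{Summation.} Since $w^{-1}=0$, we have $\sum\ip{a^t}{w^t}=\frac12\norm{w^n}^2+\frac12\mathcal A$. Summing \eqref{identity} gives
\begin{equation}\label{total}
\frac\kappa2\norm{w^n}^2+\frac\kappa2\mathcal A\le\Delta+\sum\ip{R^t-D_tw^t}{w^t}+\sum\ip{\rho^t}{w^t}.
\end{equation}
By \eqref{sums} and \eqref{quad}, the first sum is at most $-\delta\mathcal W+H\mathcal A$.

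In the corrected variant, summation by parts and Young's inequality give
\begin{equation}\label{parts}
\sum\ip{\rho^t}{w^t}=\ip{E^n}{w^n}-\sum\ip{E^{t-1}}{a^t}
\le\frac\kappa2\norm{w^n}^2+\frac\kappa4\mathcal A+\frac1\kappa\sum\norm{E^t}^2 .
\end{equation}
The last term is at most $\kappa\mathcal A/64$ by \eqref{sums}. With $H\le\kappa/8$ we obtain $\delta\mathcal W+\frac7{64}\kappa\mathcal A\le\Delta$.

In the plain variant,
\[
\sum\ip{\xi^t}{w^t}\le\frac\delta2\mathcal W+\frac{H^2}{2\delta}\mathcal A=\frac\delta2\mathcal W+\frac\kappa{16}\mathcal A .
\]
With $H\le\kappa/4$ we obtain $\frac\delta2\mathcal W+\frac3{16}\kappa\mathcal A\le\Delta$. In both variants the claim follows as $n\to\infty$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:bounded}}
\begin{proof}
We apply Lemma~\ref{lem:window} to the $Y_t,Z_t$ above, with
\[
q_t=\norm{w^t}^2+\norm{w^{t-1}}^2+\frac{L^2A_t^2}{\kappa^2}+
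\begin{cases}\norm{E^{t-1}}^2/\kappa^2&\text{(corrected)},\\ \norm{\xi^t}^2/\delta^2&\text{(plain)}.\end{cases}
\]
Lemma~\ref{lem:energy} gives $\mathcal W\le2\Delta/\delta$ and $\mathcal A\le10\Delta/\kappa\le10\Delta/\delta$. The first two terms of $q_t$ sum to at most $4\Delta/\delta$. By \eqref{sums}, the third sums to at most $\mathcal A/16$. The fourth sums to at most $\mathcal A/64$ in the corrected variant, and to at most $H^2\mathcal A/\delta^2\le\frac54\Delta/\delta$ in the plain one. This proves (i).

Condition (ii) holds because the segments form a path with step lengths $\norm{w^t}\le\sqrt{q_t}$.

For (iii), sum the first identity of \eqref{identity} over $a\le t<b$. The terms $-\kappa a^t$ telescope to $\kappa(w^{a-1}-w^{b-1})$. In the corrected variant the terms $\rho^t$ telescope to $E^{b-1}-E^{a-1}$. Together these have norm at most $2\kappa(\sqrt{q_a}+\sqrt{q_b})$. In the plain variant $\norm{\rho^t}\le\delta\sqrt{q_t}$. Finally, $\norm{\hat w}\le\norm{w^t}+A_t$ and $M\le L/r$ give
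\[
\norm{R^t}+\norm{D_tw^t}\le\delta\norm{w^t}+\frac Lr\Big(\frac{\norm{w^t}^2}8+\frac{A_t\norm{w^t}}{12}\Big)\le\delta\sqrt{q_t}+\frac\kappa rq_t .
\]
So the cost is at most $24^3\cN(\kappa)$. Substituting \eqref{mass} gives the two stated orders.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:unbounded}}
\begin{proof}
An accepted update in sweep $t$ depends only on $x^t$, $x^{t-1}$ and $h^{t-1}$. The completed sweeps therefore coincide with those of the corrected variant with all lags equal to $\sigma=0$. Theorem~\ref{thm:bounded} with $\Lambda=L$ bounds the cost.

\textbf{Part 1:} Suppose that a sweep starts at iteration $k_0$. Every iteration from $k_0+\tau$ on sees all earlier sweeps, and the first $K$ of these iterations cover all coordinates.

\textbf{Part 2:} At most $P$ iterations of a sweep come from assignments made before it began. Consider an assignment made during the sweep, at a time when $u$ coordinates are unfinished. All earlier assignments of this sweep to these coordinates are still running, so there are at most $P-1$ of them. The chosen coordinate then has at most $1+\lfloor(P-1)/u\rfloor$ assignments, including the new one.

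The number of unfinished coordinates never increases. Hence the coordinate whose update reduces it from $u$ to $u-1$ has received at most $1+\lfloor(P-1)/u\rfloor$ assignments in total. Summing over $u=1,\dots,m$ gives at most $m+P(1+\ln P)$ assignments.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:random}}
\begin{proof}
As above, the completed sweeps do not depend on the schedule, so we may consider the infinite run without delays. Use the notation of Lemma~\ref{lem:energy}, now with $G^t=\nabla f(x^t+\theta_tw^t)$, $D_t=\delta I$ and $E^t=\xi^t$. Relations \eqref{identity}, \eqref{total} and \eqref{parts} remain valid.

For each $t$ the iterates are bounded by a deterministic constant. This follows by induction from $\psi(w_j^t)=0$, because $g_j$ is continuous and bounded below. The step $w^t$ depends only on $\theta_0,\dots,\theta_{t-1}$. Hence $(R^t)$ is a martingale difference sequence, $\E\ip{R^t}{w^t}=0$, and $\norm{R^t}\le L\norm{w^t}$.

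We have $\kappa\delta=8L^2$ and
\[
\norm{E^t}\le L\norm{\theta_tw^t-\tfrac12w^{t-1}}\le\tfrac L2\big(\norm{w^t}+\norm{a^t}\big).
\]
Therefore $\norm{E^t}^2/\kappa\le\frac\delta{16}(\norm{w^t}^2+\norm{a^t}^2)$. Taking expectations in \eqref{total} and \eqref{parts}, and using $\delta\le\kappa$, we get
\[
\tfrac{15}{16}\delta\,\E\mathcal W+\tfrac3{16}\kappa\,\E\mathcal A\le\Delta .
\]
Let $q_t=\norm{w^t}^2+\norm{w^{t-1}}^2+\norm{E^{t-1}}^2/\kappa^2$. Then condition (i) of Lemma~\ref{lem:window}, and with it \eqref{sumQ}, holds in expectation. Condition (ii) holds surely. By \eqref{identity}, so does (iii) once $\int_0^1Z_t$ is replaced by $\int_0^1Z_t-R^t$.

Put $\bar R^a=\frac1T\sum_{t=a}^{a+T-1}R^t$. By \eqref{slack}, $\bar x^a$ is $(r,\eps)$-stationary unless $Q_a>s^2$ or $\norm{\bar R^a}>\eps/5$. The expected number of indices of the first kind is at most $24^3\cN(\kappa)$. Martingale differences are orthogonal, so
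\[
\E\norm{\bar R^a}^2\le\frac{L^2}T\,\E Q_a\le\frac{\delta^2}8\,\E Q_a .
\]
By Markov's inequality and \eqref{sumQ}, the expected number of indices of the second kind is at most $75\cN(\kappa)$. Finally, $\cN(\kappa)=2\Delta L^{2/3}r^{-1/3}\eps^{-5/3}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:memoryless}}
\begin{proof}
The choice of $\kappa$ gives $\delta=\max\{\sqrt{L\eps/r},2p\}$.

\emph{Descent.} With $j=j_k$, define
\[
\xi_k=\int_0^1\big[\nabla_jf(y^k+\theta s_ke_j)-\nabla_jf(\hat y^k+\theta s_ke_j)\big]\,d\theta .
\]
Then $|\xi_k|\le\sum_{l\in I(k)}L_{j_kj_l}|s_l|$. By Cauchy--Schwarz and the definition of $p$, we have $\sum_{k<N}\xi_k^2\le p^2\sum_{k<N}s_k^2$ for all $N$. Since $\hat y_j^k=y_j^k$,
\[
F(y^{k+1})-F(y^k)=-\delta s_k^2+\xi_ks_k .
\]
Summing gives $(\delta-p)\sum_ks_k^2\le\Delta$, and so $\sum_ks_k^2\le2\Delta/\delta$.

In this proof let $w^n=z^{n+1}-z^n$, and let $\Pi_n$ be the projection on the group updated in pass $n$. Let $\xi^n$ and $\zeta^n(\theta)$ be the vectors, supported on that group, that collect the numbers $\xi_k$ and the functions of Lemma~\ref{lem:step}. Put $q_n=\norm{w^n}^2+\norm{\xi^n}^2/\delta^2$. Then $\sum_nq_n\le\frac52\Delta/\delta$, which gives (i).

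\emph{Averaging over chords.} By Assumption~\ref{as:bip}, $\nabla_jf$ does not depend on the other coordinates in the group of $j$. Lemma~\ref{lem:step} therefore gives
\begin{equation}\label{pass}
\int_0^1\big[\Pi_n\nabla f(z^n+\theta w^n)+\zeta^n(\theta)\big]\,d\theta=\rho^n:=\xi^n-\delta w^n,
\end{equation}
where $\norm{\rho^n}\le\sqrt2\,\delta\sqrt{q_n}$. Define
\[
Y_n(\theta)=z^n+\theta(w^n+w^{n+1}),\qquad Z_n(\theta)=\nabla f(Y_n(\theta))+\zeta^n(\theta)+\zeta^{n+1}(\theta).
\]
The vectors $w^n$ and $w^{n+1}$ are supported on complementary groups, so $Z_n\in\partial F(Y_n)$ almost everywhere. The chords $Y_a,\dots,Y_{b-1}$ lie in the convex hull of $z^a,\dots,z^{b+1}$, which gives (ii).

By \eqref{pass}, $\int_0^1Z_n=\rho^n+\rho^{n+1}+U_n+V_n$, where
\begin{align*}
U_n&=\Pi_n\int_0^1\big[\nabla f(Y_n(\theta))-\nabla f(Y_n(\theta)-\theta w^{n+1})\big]\,d\theta,\\
V_n&=\Pi_{n+1}\int_0^1\big[\nabla f(Y_n(\theta))-\nabla f(Y_n(\theta)+(1-\theta)w^n)\big]\,d\theta .
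\end{align*}
In particular $\norm{U_n}\le\frac L2\norm{w^{n+1}}$ and $\norm{V_n}\le\frac L2\norm{w^n}$.

We claim that $U_n$ and $V_{n+1}$ cancel to first order. Let $o=z^{n+1}+\frac12w^{n+1}$ and $J=\nabla^2f(o)$. All gradient arguments in $U_n$ lie within $\norm{w^n}+\frac12\norm{w^{n+1}}$ of $o$. Those in $V_{n+1}$ lie within $\norm{w^{n+2}}+\frac12\norm{w^{n+1}}$ of $o$. Since $\Pi_{n+2}=\Pi_n$, Assumption~\ref{as:f} gives
\begin{align*}
\norm{U_n-\tfrac12\Pi_nJw^{n+1}}&\le\tfrac M2\norm{w^{n+1}}\big(\norm{w^n}+\tfrac12\norm{w^{n+1}}\big),\\
\norm{V_{n+1}+\tfrac12\Pi_nJw^{n+1}}&\le\tfrac M2\norm{w^{n+1}}\big(\norm{w^{n+2}}+\tfrac12\norm{w^{n+1}}\big).
\end{align*}
In the sum over $a\le n<b$, only $V_a$ and $U_{b-1}$ remain unpaired. Thus
\[
\Big\|\sum_{n=a}^{b-1}\int_0^1Z_n\Big\|\le\frac L2(\sqrt{q_a}+\sqrt{q_b})+\sum_{n=a}^b\Big(2\sqrt2\,\delta\sqrt{q_n}+\frac32Mq_n\Big).
\]
As $L\le\kappa$ and $M\le\kappa/r$, this is (iii). Lemma~\ref{lem:window} completes the proof.
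\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
The instance is a variant of the chain in \cite{CDHS21}, and we prove the gradient bound directly. Let $h=2\sqrt{\eps/(Lr)}\le\frac12$ and $\varphi(u)=\min\{|u|,1-u\}$. Before scaling, set
\[
f(x)=\frac h2(x_1-1)^2+\frac12\sum_{j<m}(x_{j+1}-x_j)^2,\qquad g_j(u)=-6h^2\int_0^u\varphi .
\]
Then $\norm{\nabla^2f}\le4$. Each $g_j'$ is $6h^2$-Lipschitz, $g_j'(0)=0$, and $\min g_j=-\frac32h^2$. Hence $F(0)-\inf F\le\frac h2(1+3hm)$.

\emph{A gradient bound.} We claim that
\begin{equation}\label{gradlb}
x_m=0\quad\Longrightarrow\quad\norm{\nabla F(x)}\ge h^{3/2}/8 .
\end{equation}
Let $\chi_1(u)=u/(1+u^2)$, $\chi_2(u)=1/(1+u^2)$, and
\[
B(u)=\big(1+(u-h)^2\big)\big(1+(u+h)^2\big)\ge1+2u^2+2h^2 .
\]
Direct calculation shows that the second differences $\chi(u+h)-2\chi(u)+\chi(u-h)$ of these two functions are
\[
\frac{2h^2(u^2-3-h^2)}{B(u)}\,\chi_1(u)\qquad\text{and}\qquad\frac{2h^2(3u^2-1-h^2)}{B(u)}\,\chi_2(u).
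\]
For $u\ge0$, each is at most $6h^2\chi(u)$ in absolute value.

Extend $x$ and $v=\nabla F(x)$ by zeros beyond index $m$. Because $x_m=0$, every $j\ge2$ with $x_j\le\frac12$ satisfies
\[
v_j=2x_j-x_{j-1}-x_{j+1}-6h^2|x_j| .
\]

\textbf{Case 1:} Some coordinate exceeds $\frac12$. Let $i$ be the last such index, and put $b_j=\chi_1((j-i)h)$ for $j\ge i$. Since $b_i=0$, summation by parts gives
\[
\sum_{j>i}v_jb_j=-x_ib_{i+1}+\sum_{j>i}\big[x_j(2b_j-b_{j-1}-b_{j+1})-6h^2|x_j|b_j\big]\le-x_ib_{i+1}\le-\frac h4 .
\]

\textbf{Case 2:} All $x_j\le\frac12$. Put $b_j=\chi_2((j-\frac12)h)$, so that $b_0=b_1$. Here $v_1=h(x_1-1)+x_1-x_2-6h^2|x_1|$. The same calculation gives
\[
\sum_{j\ge1}v_jb_j\le h(x_1-1)b_1\le-\frac h4 .
\]

Both $\chi_1^2$ and $\chi_2^2$ are at most $1/(1+u^2)$. In either case the weights used therefore satisfy $\sum b_j^2\le1+\pi/(2h)\le4/h$. Now \eqref{gradlb} follows from Cauchy--Schwarz.

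\emph{Scaling.} Let $r_0=h^{-1/2}/64$ and $\eps_0=h^{3/2}/64$. Since $\nabla f$ is affine, an $(r_0,\eps_0)$-stationary point $x$ satisfies
\[
\norm{\nabla F(x)}\le\eps_0+6h^2r_0=\tfrac7{64}h^{3/2}.
\]
By \eqref{gradlb} it has $x_m\ne0$.

Replace $F(x)$ by $\frac14LS^2F(x/S)$, where $S=r/r_0$. The gradient of the loss becomes $L$-Lipschitz, and $(r_0,\eps_0)$ becomes $(r,\eps)$. The derivatives $g_j'$ become $\frac38L$-Lipschitz, which justifies the claim on $\Prox$ in Remark~\ref{rem:exact}. The gap becomes at most $2048\,\eps r(1+3hm)$.

Take $m=\lfloor\Delta/(12288\,\eps rh)\rfloor$. As $\eps r\le2^{-15}\Delta$, the gap is at most $\Delta$. Moreover $m\ge5$ and $m=\Theta(\cN(L))$.

\emph{The schedule.} Repeat the order $m,m-1,\dots,2,1,\dots,1$, padded to length $K$. Let each iteration miss the writes of the previous $\tau$ iterations to other coordinates.

For $j\ge2$, the derivative $\nabla_jf$ vanishes when $x_j$ and its neighbours are zero. So the coordinates become active in increasing order. For $j\ge2$, the activations of $j$ and $j+1$ are at least $\max\{K-1,\tau+1\}\ge(K+\tau)/2$ iterations apart. Hence coordinate $m$ stays inactive for at least $(m-2)(K+\tau)/2$ iterations.
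\end{proof}

\subsection*{Proof of Theorem~\ref{thm:limits}}
\begin{proof}
Both instances are convex and are started at $0$. The function $\psi$ is then strictly convex, so it has at most one nonzero root.

\textbf{Part 1:} Let $f=\frac p2(x_1-x_2)^2$ and $g_j(u)=-\eps\min\{u,\Delta/(2\eps)\}$. The gap is $\Delta$, and $\nabla f$ is $2p$-Lipschitz. Let each update of coordinate $2$ miss the write just before it. The stale weight is then $p$.

While the penalties are in their linear range, both coordinates advance by $\eps/(p/2+\delta)\le2\eps/p$ per sweep. For $t<p\Delta/(8\eps^2)$ they stay below $\Delta/(4\eps)$. Every subgradient $Z$ at a point within distance $r$ of the convex hull of the iterates then satisfies $Z_1+Z_2=-2\eps$. Any average of such vectors has norm at least $\sqrt2\,\eps$.

\textbf{Part 2:} Let $f=\frac L6(x_1+x_2+x_3)^2$, and put
\[
s=\frac{2\eps}{L/6+\delta},\qquad b_1=2\eps,\qquad b_2=(L/6-\delta)s .
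\]
Take $g_j(u)=\max\{-b_ju,-\Delta/2\}$ for $j=1,2$, and $g_3=0$. The gap is at most $\Delta$, and $|b_2|\le2\eps$.

In the linear range of the penalties, a coordinate with partial derivative $v$ moves by $-v/(L/6+\delta)$. If a sweep starts with $x_1+x_2+x_3=0$, its three updates meet the partial derivatives $-2\eps$, $2\eps$ and $0$. The steps are therefore $s$, $-s$ and $0$, and the sum returns to zero.

Since $s\le12\eps/L$, for $t<L\Delta/(96\eps^2)$ all coordinates stay below $\Delta/(8\eps)$ in absolute value. Every subgradient $Z$ at a point within distance $r$ of the convex hull of the iterates satisfies $Z_1-Z_3=-2\eps$. Again, any average has norm at least $\sqrt2\,\eps$.
\end{proof}

\end{document}
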